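# Functional principal component analysis from one visit or short follow-up with covariate-dependent score variances

Claude

*Autonomous unpublished manuscript*

**Summary:** The eigenfunctions of a random curve are ordinarily estimated from pairs of measurements taken on the same subject across the whole time domain. We show that covariates can replace these pairs. We work in the model of Zhang et al. (2023), where each score variance is an unknown link function of one index of at least two continuous covariates. The target is a smooth eigenfunction with simple zeros, whose index is separated by a known cone from the indices of the mean and of the other components. The other components may be infinite in number and rough, and the scores may be Gaussian. With one noisy measurement per subject, the target is identified for every positive separation if and only if its link is not real analytic. Every nonzero link that vanishes on an interval qualifies. For each such link, under sub-Gaussian tails and a bounded number of random visits, we determine the minimax squared error, up to a factor $n^{o(1)}$, for every follow-up length $\delta\in[0,1]$. For smoothness $r>1$ it is
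$$n^{-2r/(2r+1)}\{\delta\vee n^{-1/(2r+3)}\}^{-(2r-1)/(2r+1)}.$$
For centered curves of known finite rank, with separated indices and smooth links that vanish on a known interval, the same rate holds for the entire conditional covariance, and no cone has to be supplied.

**Key words:** Balancing weights; Cross-sectional data; Functional principal component analysis (FPCA); Functional snippets; Identifiability; Individual-specific covariance structure; Minimax rate.

## 1. Introduction

Functional principal component analysis (FPCA) describes how individual trajectories depart from their mean. For sparse data it rests on products of two measurements from the same subject (Yao et al., 2005). The optimality theory, from Hall et al. (2006) to Yan and Yao (2026), assumes that such pairs cover the whole time domain. For a growth curve this means following children for two decades, whereas many studies follow their subjects briefly or see them once.

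When follow-up has length $\delta<1$, the covariance is observed only near its diagonal, and smoothness does not determine the rest. Descary and Panaretos (2019) completed it under finite rank and analytic eigenfunctions, Delaigle et al. (2021) under linear predictability, and Lin and Wang (2022) under a parametric correlation. Lin et al. (2021) treated general families that are assumed identifiable from the band. All of these methods need within-subject pairs, and none uses covariates.

A separate literature lets the covariance depend on covariates. Backenroth et al. (2018) took the score variances to be exponential functions of a linear index. Zhang et al. (2023) allowed unknown links that can be exactly zero, so that an eigenfunction is absent for some individuals. Their aims were interpretation and prediction, and they did not study how much follow-up the model needs.

We show that this ability to switch a component off makes its eigenfunction recoverable without any follow-up, provided that its index is separated from the others. There are three contributions.

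First, we characterize the links that identify an eigenfunction from one visit when the rank is unrestricted: they are the non-analytic ones. The exponential link fails at small separations, while the vanishing links of Zhang et al. (2023) succeed at every separation.

Second, for vanishing links we find the minimax exponent jointly in sample size and follow-up length. For a twice differentiable eigenfunction with simple zeros, one visit gives squared error $n^{-5/7+o(1)}$, compared with $n^{-4/5}$ in ordinary sparse FPCA. The estimator needs no eigengap, no smoothness of the other eigenfunctions or of the design densities, and no estimate of the mean.

Third, when the links vanish on a known interval, we recover the index, the link and the individual-specific selection. In the finite-rank case we estimate the whole conditional covariance with the optimal exponent.

Several ingredients come from elsewhere. Changing variances are known to identify factor loadings when complete covariance matrices are observed (Sentana and Fiorentini, 2001; Rigobon, 2003); with one visit, only the diagonal is observed. Finite sums of ridge functions are unique up to polynomials (Buhmann and Pinkus, 1999; see also Yuan, 2011), but our sums are infinite. We handle them with the ridge-polynomial expansions of tomography (Logan and Shepp, 1975), guided by the principle that singularities have directions (Quinto, 1993). Lemma 2 is a quantitative form of Bernstein's quasi-analyticity argument (Timan, 1963). Our weights adapt the balancing idea of Zubizarreta (2015). Location-dependent rates for square roots of regression functions appear in Ray and Schmidt-Hieber (2016).

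Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supporting Information, which follows the references.

## 2. Model and Estimation Procedure

### 2.1 *Model*

Let $X_i\in\mathbb R^p$ be the covariates of subject $i$. Subjects are independent and identically distributed, and
$$Z_i(t)=\mu(t,X_i'\beta)+\sum_{k=1}^{K}\xi_{ik}\phi_k(t),\qquad \operatorname{var}(\xi_{ik}\mid X_i)=\rho_k(X_i'\alpha_k),\qquad t\in[0,1].\tag{1}$$
Here $K\le\infty$, the $\phi_k$ are orthonormal, and $\beta$ and the $\alpha_k$ are unit vectors. Given $X_i$, the scores are centered and uncorrelated. The conditional covariance is
$$G(s,t\mid x)=\sum_k\rho_k(x'\alpha_k)\phi_k(s)\phi_k(t).$$
We observe $X_i$, the times $t_{ij}$, and
$$Y_{ij}=Z_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,n_0,\tag{2}$$
where $n_0$ is fixed. The errors are i.i.d. with mean zero and variance $\sigma^2$. The times, the errors and $(X_i,Z_i)$ are mutually independent. A subject's visits, which are not sorted, lie within distance $\delta$ of one another. The value $\delta=0$ denotes the single-visit design $n_0=1$.

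The components are not ordered by variance, so we name one by the approximate direction of its index. Fix a unit vector $a$ and an angle $\gamma\in(0,\pi/8]$, and let
$$\mathcal D=\{b:\|b\|=1,\ |b'a|\le\cos2\gamma\}.$$
The target, numbered 1, has its index within angle $\gamma$ of $a$. All other indices lie in $\mathcal D$.

A nonnegative Lipschitz function $\rho$ on $[-1,1]$ is called a *switching link* if it vanishes on an interval of positive length but not everywhere. Write $I^h$ for the $h$-neighborhood of an interval $I$ in $[-1,1]$. The switch has *finite order* if, for some such zero interval $I$ and some $c,\varpi>0$, we have $\max_{I^h}\rho\ge ch^{\varpi}$ for all small $h$. An example is $u^2\,1(u<0)$.

Let $\mathcal B$ be the closed unit ball of $\mathbb R^p$. Let $\|f\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant of $f$ on $[-1,1]$. For $r>1$ and $l=\lceil r\rceil-1$, the class $\mathcal H_r(L)$ consists of functions whose derivatives of orders $0,\dots,l$ are bounded by $L$, and whose $l$th derivative is $(r-l)$-Hölder with constant $L$. With a dot denoting differentiation, define
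$$\mathcal F=\{\phi\in\mathcal H_r(L):\|\phi\|_2=1,\ |\phi|+|\dot\phi|\ge c_0\text{ on }[0,1]\},$$
$$\mathcal N=\Big\{x\mapsto\sum_{j\ge1}f_j(x'b_j):b_j\in\mathcal D,\ \sum_j\|f_j\|_{\rm Lip}\le L_1\Big\},\qquad L_1=L^2+2L.$$

### 2.2 *Estimation*

For convenience, suppose that there are $2n$ subjects, the last $n$ of whom form a pilot sample. Put $\tau_n=(\log n/n)^{1/2}$. The estimator looks for signed subject weights that cancel every function in $\mathcal N$ and retain as much of the second moment as possible.

**Step 1.** From the pilot sample, estimate $V(x)=E(Y_{i1}^2\mid X_i=x)$ by averaging over cubes of side $n^{-1/(p+2)}$, with value zero on empty cubes. Call the result $\hat V$.

**Step 2.** Let $\hat w$ maximize $n^{-1}\sum_{i\le n}w_i\hat V(X_i)$ over
$$\mathcal W=\Big\{w\in[-1,1]^n:\ \Big|n^{-1}\sum_{i\le n}w_i1(X_i'b>u)\Big|\le\tau_n\ \text{ for all }b\in\mathcal D,\ u\in\mathbb R\Big\}.\tag{3}$$
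This is a linear program with $O(n^p)$ distinct constraints.

**Step 3.** A *cell* $A$ is an interval $I\subset[0,1]$ or, if $\delta>0$, a rectangle $I\times J\subset[0,1]^2$ on which $|s-t|\le\delta/2$. For an interval, set
$$v(A)=|I|,\qquad R_i(A)=Y_{i1}^2\,1(t_{i1}\in I).$$
For a rectangle, set
$$v(A)=|I||J|/\delta,\qquad R_i(A)=Y_{i1}Y_{i2}\,1(t_{i1}\in I,\ t_{i2}\in J).$$
Define $\psi_i(A)$ in the same way as $R_i(A)$, with $\psi(t_{ij})$ in place of $Y_{ij}$. Let $\mathcal A_n$ contain the cells with endpoints in $n^{-1}\mathbb Z$ and $v(A)\ge\tau_n^2$. The eigenfunction estimator is given by
$$(\hat\lambda,\hat\phi)\in\mathop{\arg\min}_{\lambda\in[0,L],\ \psi\in\mathcal F}\ \max_{A\in\mathcal A_n}\ v(A)^{-1/2}\Big|n^{-1}\sum_{i\le n}\{\hat w_iR_i(A)-\lambda\psi_i(A)\}\Big|.\tag{4}$$

**Step 4.** This step is needed only for the index and the link. Suppose that $\rho_1$ vanishes on a known interval $I_0$. Choose $(\hat\alpha,\hat f,\hat N)$ to minimize, to within $1/n$, the $L^2(\mathcal B)$ distance between $\hat V(x)$ and $f(x'\alpha)+N(x)$, subject to
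$$\|\alpha\|=1,\quad\alpha'a\ge\cos\gamma,\quad\|f\|_{\rm Lip}\le L,\quad f=0\text{ on }I_0,\quad N\in\mathcal N.$$
Set $\hat\rho=\hat f/\hat\kappa$, where $\hat\kappa=n^{-1}\sum_{i\le n}\hat\phi(t_{i1})^2$.

## 3. Theoretical Properties

The constants $p,n_0,r,\gamma,c_0,L$ are fixed, while $\delta$ may depend on $n$. We use the following conditions.

(C1) $p\ge2$, and $X_i$ takes values in $\mathcal B$ with a density that is at least $c_0$ there.

(C2) Each $t_{ij}$ has a density between $c_0$ and $L$ on $[0,1]$. If $\delta>0$, then $n_0\ge2$ and $(t_{i1},t_{i2})$ has a density that is at most $L/\delta$ everywhere and at least $c_0/\delta$ where $|s-t|\le\delta/2$.

(C3) For all $t$, $\|\mu(t,\cdot)\|_{\rm Lip}\le L$ and $\sum_k\|\rho_k\|_{\rm Lip}\phi_k(t)^2\le L$. Given the covariates and times, $E\exp(Y_{ij}^2/L)\le2$.

(C4) $\phi_1\in\mathcal F$.

(C5) $\alpha_1'a\ge\cos\gamma$, $\beta\in\mathcal D$, and $\alpha_k\in\mathcal D$ for $k\ge2$.

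If the covariate density is bounded below on some ellipsoid, (C1) holds after standardizing and discarding the subjects outside it. Condition (C3) is a summability and tail condition that allows paths as rough as Brownian motion. The simple zeros in (C4) make it possible to follow the sign of $\phi_1$ through a crossing.

Condition (C5) replaces the usual eigengap by a gap between indices. A finite $\gamma$-net of the sphere contains a valid $a$ for every component whose index line is at angle at least $3\gamma$ from all other index lines. Each of the three components in the Gaussian version of Example 1 of Zhang et al. (2023) meets these conditions after restriction to $\mathcal B$.

**THEOREM 1 (Identification from one visit):** *Let $\delta=0$, and let $\rho\ge0$ be Lipschitz on $[-1,1]$.*

*(1) Suppose that $\rho$ is not real analytic on $[-1,1]$. Let two models satisfy (C1)–(C5), the first with $\rho_1=\rho$, and let them give the same function $E(Y_{i1}^2\mid X_i,t_{i1})$. Then they have the same $\alpha_1$ and, up to sign, the same $\phi_1$. Their links $\rho_1$ differ by an analytic function, and hence coincide if they vanish on a common interval.*

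*(2) Suppose that $\rho$ is real analytic on $[-1,1]$. If $\gamma$ and $c_0$ are small enough and $L$ is large enough, there are two conditionally Gaussian models that satisfy (C1)–(C5), share $\alpha_1$ and $\rho_1=\rho$, and give the same law to the data, although their eigenfunctions $\phi_1$ are orthogonal.*

The argument for part (1) also identifies a complete covariance of infinite rank, without cones.

**COROLLARY 1 (Identification of the covariance):** *Fix an interval $I_0\subset[-1,1]$ of positive length and a closed, possibly empty, set $\mathcal E=-\mathcal E$ of unit vectors. Consider the models with $K\le\infty$ that satisfy (C1)–(C3) and the following conditions.*

* *Each $\phi_k$ is continuously differentiable and has only simple zeros.*
* *Each $\rho_k$ is a switching link that vanishes on $I_0$.*
* *The $\alpha_k$ are distinct, have positive first nonzero coordinates, lie outside $\mathcal E$, and accumulate only in $\mathcal E$.*

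*Within this class, $\operatorname{var}(Y_{i1}\mid X_i,t_{i1})$ determines $K$, $\sigma^2$ and the triples $(\alpha_k,\rho_k,\pm\phi_k)$ up to order. In particular, it determines $G$.*

For example, one may take the eigenfunctions of Brownian motion, $\alpha_k=(\cos k^{-1},\sin k^{-1})'$ and $\rho_k(u)=k^{-2}u^2\,1(u<0)$.

To state the rates, let $d(\phi,\psi)=\min(\|\phi-\psi\|_2,\|\phi+\psi\|_2)$ and
$$\Psi(n,\delta)=n^{-2r/(2r+1)}\{\delta\vee n^{-1/(2r+3)}\}^{-(2r-1)/(2r+1)}.\tag{5}$$
For covariances, $\|\cdot\|$ denotes the norm of $L^2([0,1]^2\times\mathcal B)$.

**THEOREM 2 (Convergence rate for every follow-up length):** *Let $\rho$ be a switching link. Let $\mathcal P(\rho,\delta)$ be the set of models with $K\le\infty$ and $\rho_1=\rho$ that satisfy (C1)–(C5). There is a sequence $\ell_n=n^{o(1)}$, depending only on $\rho$ and the fixed constants, such that the estimator (4) satisfies*
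$$\sup_{0\le\delta\le1}\ \sup_{P\in\mathcal P(\rho,\delta)}P\{d^2(\hat\phi,\phi_1)>\ell_n\Psi(n,\delta)\}\to0.$$
*If the switch has finite order, $\ell_n$ can be taken to be a power of $\log n$.*

The estimator uses neither $\rho$ nor its zero set. The next theorem shows that the exponent cannot be improved even when everything except $\phi_1$ is known.

**THEOREM 3 (Minimax lower bound):** *Fix a finite $K$, indices $\alpha_k$, and nonnegative Lipschitz links with $\rho_1\not\equiv0$. Let $\mu=0$ and $\sigma^2=1$, with Gaussian errors and conditionally Gaussian scores. Suppose that $c_0$ is small enough and $L$ is large enough, depending on $K$, $r$ and the links. Then there is $c>0$ with the following property. For every $n$, every $\delta\in[0,1]$, and every design satisfying (C1) and (C2),*
$$\inf_{\tilde\phi}\sup P\{d^2(\tilde\phi,\phi_1)\ge c\Psi(n,\delta)\}\ge\tfrac18,\qquad\inf_{\tilde G}\sup P\{\|\tilde G-G\|^2\ge c\Psi(n,\delta)\}\ge\tfrac18.$$
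*The infima are over all estimators, and the suprema are over orthonormal $\phi_1,\dots,\phi_K\in\mathcal F$ for which (C3) holds.*

Theorems 2 and 3 give three regimes.

| Follow-up length | Minimax squared error, up to $n^{o(1)}$ |
|---|---|
| $0\le\delta\le n^{-1/(2r+3)}$ | $n^{-(2r+1)/(2r+3)}$ |
| $n^{-1/(2r+3)}<\delta\to0$ | $n^{-2r/(2r+1)}\delta^{-(2r-1)/(2r+1)}$ |
| $\delta>0$ fixed | $n^{-2r/(2r+1)}$ |

Follow-up shorter than $n^{-1/(2r+3)}$ therefore gives the same exponent as a single visit. Any fixed positive length gives the same exponent as follow-up over the whole domain. The loss at small $\delta$ arises near the zeros of $\phi_1$, where a perturbation of $\phi_1$ changes $\phi_1^2$ very little.

**THEOREM 4 (Index, link and individual-specific selection):** *Under (C1)–(C5), let $\rho_1$ be a switching link that vanishes on a known interval $I_0$ of positive length. There is $\eta>0$, depending only on $p$, $\gamma$ and $|I_0|$, such that*
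$$P\{\|\hat\alpha-\alpha_1\|+\|\hat\rho-\rho_1\|_\infty\le n^{-\eta}\}\to1.$$
*Select $\phi_1$ for subject $i$ when $\hat\rho(X_i'\hat\alpha)>1/\log n$. For each fixed model, with probability tending to one no subject with $\rho_1(X_i'\alpha_1)=0$ is selected. The fraction of subjects wrongly omitted tends to zero in probability.*

We do not claim that $\eta$ is optimal. For finite rank, the optimal exponent is attained for the whole covariance under the following condition.

(C6) $\mu=0$, and $K$ is finite and known. Every $\phi_k$ belongs to $\mathcal F$. Every $\rho_k\in\mathcal H_r(L)$ is a switching link that vanishes on a known interval $I_0$ of positive length. The first coordinate of each $\alpha_k$ is at least $c_0$, and $|\alpha_j'\alpha_k|\le\cos4\gamma$ for $j\ne k$.

**THEOREM 5 (The entire conditional covariance):** *There is an estimator $\hat G$, which requires no direction $a$, with the following property. For any fixed links there is a sequence $\ell_n=n^{o(1)}$ such that*
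$$P\{\|\hat G-G\|^2>\ell_n\Psi(n,\delta)\}\to0,$$
*uniformly over $\delta\in[0,1]$ and over all models with these links that satisfy (C1)–(C3) and (C6).*

## 4. Discussion

In model (1), a vanishing score variance leaves a non-analytic feature in the direction of its index. No summable combination of components whose indices stay away from that direction can reproduce it. The size of this feature at time $t$ is proportional to $\phi_1(t)^2$, which is why cross-sectional data can reveal a within-subject pattern.

The conclusion depends on the model. Single visits cannot verify its implications off the diagonal, so a small longitudinal subsample would remain valuable as a check.

Several questions are left open. The upper and lower bounds differ by $\ell_n$, which depends on the link. The tuning constants are treated as known, Steps 3 and 4 are nonconvex, and we have not studied finite-sample performance. It would also be useful to treat discrete covariates and covariate-dependent visit times, and to decide whether Theorem 1(2) persists for $\delta>0$.

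## Supporting Information

### S1. Notation and standard facts

Positive constants $c,C$ may change between occurrences and never depend on $n$ or $\delta$. Put $q=\cos\gamma$. By (1) and (2),
$$E(Y_{ij}Y_{il}\mid X_i=x,\ \text{times})=\rho_1(x'\alpha_1)\phi_1(t_{ij})\phi_1(t_{il})+N(x).\tag{S1}$$
The function $N$ depends on the times, and collects the product of the means, the components $k\ge2$ and the error variance. Conditions (C3) and (C5) and the Cauchy–Schwarz inequality give $N\in\mathcal N$. Averaging over time gives
$$V(x)=\kappa\rho_1(x'\alpha_1)+N_0(x),\qquad N_0\in\mathcal N,\tag{S2}$$
where $\kappa=E\phi_1(t_{i1})^2\in[c_0,L]$ and $\|\kappa\rho_1\|_{\rm Lip}\le L$.

We use four classical facts (Timan, 1963). In the last three, $\Pi$ is a polynomial of degree at most $M$.

* *Jackson:* a Lipschitz $f$ is within $C\|f\|_{\rm Lip}/M$, uniformly on $[-1,1]$, of a polynomial of degree less than $M$.
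* *Markov:* $\|\dot\Pi\|_\infty\le M^2\|\Pi\|_\infty$ on $[-1,1]$.
* *Chebyshev:* $\max_{I^h}|\Pi|\le\exp\{2M(h/|I|)^{1/2}\}\max_I|\Pi|$.
* *Bernstein:* $|\Pi|\le R^M\max_{[-1,1]}|\Pi|$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $R$.

Let $U$ be uniform on $\mathcal B$, and let $\nu$ be the law of its first coordinate. The density of $\nu$ is proportional to $(1-u^2)^{(p-1)/2}$. Let $P_m$ be the orthogonal polynomials of $\nu$, normalized by $P_m(1)=1$, and write
$$c_m(f)=\int fP_m\,d\nu,\qquad S_M(f)=\sup_{m\ge M}|c_m(f)|.$$
The following facts are in Dai and Xu (2013). We have $|P_m|\le1$ on $[-1,1]$, and $P_m\to0$ uniformly on compact subsets of $(-1,1)$. Parseval's identity reads $\|f\|_\nu^2=\sum_md_mc_m(f)^2$, where $1\le d_m\le C(m+1)^p$. If $z$ is uniform on the unit sphere of $\mathbb R^{p+2}$, its first $p$ coordinates have the law of $U$. For every homogeneous harmonic polynomial $H$ of degree $m$ and every unit vector $b$, the Funk–Hecke formula states that
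$$E\{f(z'b)H(z)\}=c_m(f)H(b).$$

### S2. Separating one ridge function from infinitely many

**LEMMA 1:** *(a) For each $m\ge0$ and unit vector $e\in\mathbb R^p$, there is a function $H_{m,e}:\mathcal B\to[-1,1]$ such that, for all bounded $f$ and unit $b$,*
$$E\{H_{m,e}(U)f(U'b)\}=c_m(f)(e'b)^m.$$
*In particular, $|E\{H_{m,e}(U)N(U)\}|\le L_1q^m$ when $e'a\ge\cos\gamma$ and $N\in\mathcal N$.*

*(b) Let $\alpha,\tilde\alpha$ be unit vectors, and suppose that $|c_m(f)(e'\alpha)^m-c_m(\tilde f)(e'\tilde\alpha)^m|\le\varepsilon$ for $e=\alpha$ and for $e=\tilde\alpha$. If $m\ge1$, then $\{1-(\alpha'\tilde\alpha)^2\}|c_m(f)|\le2\varepsilon$. If $\alpha'\tilde\alpha\ge0$, then $|c_m(f)-c_m(\tilde f)|\le2\varepsilon$.*

*Proof.* (a) Write $z=(U,y_1,y_2)$. The polynomial $\operatorname{Re}(e'U+\mathrm iy_1)^m$ is homogeneous and harmonic, and is bounded by 1 on the sphere. Its value at $(b,0,0)$ is $(e'b)^m$. Let $H_{m,e}(U)$ be its conditional expectation given $U$, and apply the Funk–Hecke formula. For the last claim, the triangle inequality for angles gives $|e'b|\le q$ for $b\in\mathcal D$.

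(b) Put $x=c_m(f)$, $y=c_m(\tilde f)$ and $g=(\alpha'\tilde\alpha)^m$. By assumption $|x-gy|\le\varepsilon$ and $|gx-y|\le\varepsilon$. The claims follow from
$$(1-g^2)x=(x-gy)-g(gx-y),\qquad(1+g)(x-y)=(x-gy)+(gx-y).\qquad\square$$

**LEMMA 2:** *Let $\|f\|_{\rm Lip}\le C$.*

*(a) If $c_m(f)=O(q^m)$, then $f$ is real analytic on $[-1,1]$.*

*(b) If $f$ is a switching link, then $S_M(f)\ge\exp\{-o(M)\}$. If the switch has finite order, then $S_M(f)\ge cM^{-C}$.*

*(c) If $f=0$ on $I_0$ and $|c_m(f)|\le C(\varepsilon+q^m)$ for all $m$, where $0<\varepsilon<1$, then $\|f\|_\infty\le C\varepsilon^{\eta_0}$. The exponent $\eta_0>0$ depends only on $p$, $q$ and $|I_0|$.*

*Proof.* (a) By the ellipse bound, the expansion $\sum_md_mc_m(f)P_m$ converges uniformly in a complex neighborhood of $[-1,1]$.

For (b) and (c) we first prove an extrapolation inequality. Let $\Pi$ be the $L^2(\nu)$ projection of $f$ on the polynomials of degree less than $M$. Parseval's identity and Jackson's theorem give, for every integer $M'\ge1$,
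$$\|f-\Pi\|_\nu^2\le CM'^{\,p+1}S_M(f)^2+CM'^{\,-2}.$$
Optimizing over $M'$ gives $\|f-\Pi\|_\nu\le CS_M(f)^{2/(p+3)}$.

Since $\|\Pi\|_\infty\le CM^{p+1}$, Markov's inequality gives $\|f-\Pi\|_{\rm Lip}\le\Lambda:=CM^{p+3}$. Let $D=\|f-\Pi\|_\infty$. Then $|f-\Pi|\ge D/2$ on an interval of length $D/(2\Lambda)$, which has $\nu$-measure at least $c(D/\Lambda)^{(p+1)/2}$. Hence
$$D\le C\Lambda\|f-\Pi\|_\nu^{4/(p+5)}\le CM^{p+3}S_M(f)^\vartheta,\qquad\vartheta=\frac8{(p+3)(p+5)}.$$
Chebyshev's bound applied to $\Pi$ now yields, for every interval $I\subset[-1,1]$,
$$\max_{I^h}|f|\le C\exp\{2M(h/|I|)^{1/2}\}\Big\{\max_I|f|+M^{p+3}S_M(f)^\vartheta\Big\}.\tag{S3}$$

(b) Let $I$ be a maximal zero interval of positive length. The left side of (S3) is positive for every $h>0$, so
$$\limsup_{M\to\infty}M^{-1}\log\{1/S_M(f)\}\le2(h/|I|)^{1/2}/\vartheta.$$
Let $h\downarrow0$. For a switch of finite order, take $h=M^{-2}$ in (S3).

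(c) Define $\omega>0$ by $q^\vartheta=\exp(-4\omega)$, and define $h$ by $2(h/|I_0|)^{1/2}=\omega$. Suppose that $I\supset I_0$ and $\max_I|f|\le Cy$, where $\varepsilon^\vartheta\le y<1$. Apply (S3) with $M=\lceil\log(1/y)/(4\omega)\rceil$. Since $S_M(f)^\vartheta\le Cy$,
$$\max_{I^h}|f|\le CM^{p+3}y^{3/4}\le Cy^{1/2}.$$
Start from $I=I_0$ and $y=\varepsilon^\vartheta$. After $\lceil2/h\rceil$ repetitions the interval is all of $[-1,1]$. $\square$

### S3. Proofs of Theorem 1 and Corollary 1

We use the following *sign rule*. If $\phi$ and $\psi$ are continuously differentiable, $\phi$ has only simple zeros, and $\psi^2=\phi^2$, then $\psi=\pm\phi$. Indeed, the zeros are finite in number, $\psi/\phi$ is constant between them, and continuity of $\dot\psi$ makes adjacent constants equal.

*Theorem 1(1).* Mark the second model by tildes. For almost every $t$, integrate (S1) against $H_{m,e}$ with $e=\alpha_1$ and with $e=\tilde\alpha_1$. Lemma 1(b) then applies to $f=\phi_1(t)^2\rho$ and $\tilde f=\tilde\phi_1(t)^2\tilde\rho_1$, with $\varepsilon=2L_1q^m$.

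Choose $t$ with $\phi_1(t)\ne0$. If $\alpha_1\ne\tilde\alpha_1$, then $c_m(\rho)=O(q^m)$, which contradicts Lemma 2(a). Thus $\alpha_1=\tilde\alpha_1$. Moreover, for almost every $t$,
$$|\phi_1(t)^2c_m(\rho)-\tilde\phi_1(t)^2c_m(\tilde\rho_1)|\le Cq^m.\tag{S4}$$
Integrating over $t$ gives $c_m(\rho-\tilde\rho_1)=O(q^m)$, so $\rho-\tilde\rho_1$ is analytic. Substituting this into (S4) gives
$$\{\phi_1(t)^2-\tilde\phi_1(t)^2\}c_m(\rho)=O(q^m).$$
By Lemma 2(a), $\phi_1^2=\tilde\phi_1^2$, and the sign rule completes the proof. $\square$

*Corollary 1.* Take two models with the same conditional variance, and fix a component $k$ of the first. Since $\pm\alpha_k\notin\mathcal E$, every other index $b$ in either model satisfies $|b'\alpha_k|\le q_k$ for some $q_k<1$. Let $\tilde\rho$ and $\tilde\phi$ be the link and eigenfunction attached to $\alpha_k$ in the second model, with $\tilde\rho=0$ if there is none.

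For $m\ge1$, Lemma 1(a) with $e=\alpha_k$ gives (S4) for these two components, with $q_k$ in place of $q$. Hence $\rho_k-\tilde\rho$ is analytic. It vanishes on $I_0$, so $\tilde\rho=\rho_k\not\equiv0$. As above, $\tilde\phi=\pm\phi_k$. Exchanging the two models matches all components, and $\sigma^2$ follows by subtraction. $\square$

*Theorem 1(2).* Take $\alpha_1=a$ to be the first coordinate vector. Expand $\rho=\sum_ma_mT_m$ in Chebyshev polynomials. Analyticity gives $|a_m|\le CR^{-m}$ for some $R>1$. For $x\in\mathcal B$, the function
$$\tfrac12\{T_m(x_1\cos\theta+x_2\sin\theta)+T_m(x_1\cos\theta-x_2\sin\theta)\}$$
is an even trigonometric polynomial in $\theta$. It is therefore a polynomial of degree at most $m$ in $\cos\theta$.

For $m\ge1$, interpolate it at the nodes $\cos\theta=\cos(2\gamma)\cos(l\pi/m)$, $l=0,\dots,m$, and evaluate at $\cos\theta=1$. This expresses $T_m(x_1)$ as a linear combination of functions $T_m(x'b)$ with $b\in\mathcal D$. The Lagrange coefficients alternate in sign, so their absolute values sum to
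$$T_m(\sec2\gamma)\le\{(1+\sin2\gamma)/\cos2\gamma\}^m.$$
For small $\gamma$ the quantity in braces is less than $R$. Since $\|T_m\|_{\rm Lip}\le1+m^2$, we obtain on $\mathcal B$
$$\rho(x_1)=\sum_{j\ge1}f_j(x'b_j),\qquad b_j\in\mathcal D,\qquad\sum_j\|f_j\|_{\rm Lip}<\infty.$$

Put $F=\sum_j\|f_j\|_\infty$ and $k_j=3(j+1)$. Let $(\chi,\bar\chi)$ be $(\sqrt2\cos2\pi t,\sqrt2\sin2\pi t)$ in the first model, and the reverse in the second. Use the following components.

* The target is $\phi_1=\chi$, with link $\rho$.
* The functions $\sqrt2\chi\cos2\pi k_0t$ and $\sqrt2\chi\sin2\pi k_0t$ have the constant link $F/2$ and any index in $\mathcal D$.
* For $j\ge1$, the functions $\sqrt2\bar\chi\cos2\pi k_jt$ and $\sqrt2\bar\chi\sin2\pi k_jt$ have index $b_j$ and link $(f_j+\|f_j\|_\infty)/2$.

Each pair is orthonormal and has frequencies $k_j\pm1$. These frequency sets are disjoint and exclude 1, so the whole system is orthonormal.

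Take $\mu=0$, $\sigma^2=1$, and Gaussian scores and errors. Conditions (C3)–(C5) hold for small $c_0$ and large $L$. In both models, $Y_{i1}$ is conditionally centered Gaussian with variance
$$(\chi^2+\bar\chi^2)\{\rho(x_1)+F\}+1=2\{\rho(x_1)+F\}+1.$$
With a common design, the laws coincide, while the two targets are orthogonal. $\square$

### S4. A local stability inequality

Write $\psi^\otimes$ for $\psi(t)^2$ on an interval and for $\psi(s)\psi(t)$ on a rectangle.

**LEMMA 3:** *Let $\phi\in\mathcal F$, and let $\psi$ be a member of $\mathcal F$ multiplied by a number in $[1/C,C]$. Suppose that*
$$\min_A|\psi^\otimes-\phi^\otimes|\le C\zeta\,v(A)^{-1/2}\quad\text{for every cell }A.\tag{S5}$$
*If $\zeta$ is small enough, then $d^2(\psi,\phi)\le C\Psi(\zeta^{-2},\delta)$.*

*Proof. The sign.* Apply (S5) to intervals of length $\zeta^{2/3}$ and use Lipschitz continuity. This gives $\|\psi^2-\phi^2\|_\infty\le C\zeta^{2/3}$. The admissible pairs $(\phi,\psi)$ form a compact set in $C^1$, because $r>1$. By compactness and the sign rule, one of $\pm\psi$ is arbitrarily close to $\phi$ in $C^1$ once $\zeta$ is small.

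Choose that sign, and put $\Delta=\psi-\phi$ and $g=(\psi+\phi)/2$. Then $|g|+|\dot g|\ge c_0/2$, and
$$\psi(s)\psi(t)-\phi(s)\phi(t)=g(s)\Delta(t)+\Delta(s)g(t).\tag{S6}$$

*Two local facts.* On every interval of a sufficiently small fixed length, either $|g|\ge c_0/8$ throughout or $|\dot g|\ge c_0/8$ throughout. Consequently,
$$\operatorname{Leb}\{|g|\le u\}\le Cu,\qquad\max_I|g|\ge c|I|\quad\text{for every interval }I.\tag{S7}$$

(i) Every interval $I$ has a subinterval of length at least $c|I|$ on which $|g|\ge\frac12\max_I|g|$. This follows from (S7) and Lipschitz continuity.

(ii) If $\max_I|\Delta|\ge C|I|^r$ with $C$ large, then $I$ has a subinterval of length at least $c|I|$ on which $|\Delta|\ge\frac12\max_I|\Delta|$. To see this, approximate $\Delta$ by its Taylor polynomial, with error at most $\frac18\max_I|\Delta|$, and apply Markov's inequality on $I$.

*One visit.* Fix $t$ and an interval $I\ni t$ of length $h$. Suppose that $\max_I|\Delta|\ge Ch^r$. Apply (ii) to obtain $I'\subset I$. By (S7) and Lipschitz continuity,
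$$\max_{I'}|g|\ge\max\{ch,\ |g(t)|-Ch\}\ge c\{h+|g(t)|\}.$$
Apply (i) to $I'$, and use (S5) and (S6) on the resulting interval. Whether or not the supposition holds, we obtain
$$|\Delta(t)|\le Ch^r+\frac{C\zeta h^{-1/2}}{h+|g(t)|}.$$
Put $h_*=\zeta^{2/(2r+3)}$ and $h(u)=(\zeta/u)^{2/(2r+1)}$, so that $h(h_*)=h_*$. The choice $h=h(|g(t)|\vee h_*)$ gives
$$|\Delta(t)|\le C\,h(|g(t)|\vee h_*)^r.\tag{S8}$$

*Two visits.* Suppose that $\delta\ge h_*$ and $|g(t)|\le\delta$. Then $h(\delta)\le\delta$. Take intervals $I$ and $J_0$ that contain $t$ and have lengths $h(\delta)/4$ and $\delta/4$. Their product is a cell, and $|g|\le C\delta$ on $I$.

By (i) and (S7), there is $J\subset J_0$ with $|J|\ge c\delta$ on which $|g|\ge c\delta$. By (S8), $|\Delta|\le Ch(\delta)^r$ on $J$. If $\max_I|\Delta|\ge Ch(\delta)^r$, take $I'$ from (ii). Since $v(I'\times J)\ge ch(\delta)$, (S5) and (S6) give
$$c\delta\max_I|\Delta|-C\delta h(\delta)^r\le C\zeta h(\delta)^{-1/2}=C\delta h(\delta)^r.$$
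In either case, $|\Delta(t)|\le Ch(\delta)^r$.

*Integration.* Put $u_0=\delta\vee h_*$. We have shown that $|\Delta(t)|\le Ch(|g(t)|\vee u_0)^r$ for all $t$. Since $4r/(2r+1)>1$, (S7) implies
$$\|\Delta\|_2^2\le C\zeta^{4r/(2r+1)}\int_0^1(|g|\vee u_0)^{-4r/(2r+1)}dt\le C\zeta^{4r/(2r+1)}u_0^{-(2r-1)/(2r+1)}.$$
The right side is $C\Psi(\zeta^{-2},\delta)$. $\square$

### S5. Proof of Theorem 2

All probability statements in this section are uniform over $\delta$ and $\mathcal P(\rho,\delta)$. Write $\mathbb P_n$ for the average over $i\le n$. Put
$$M_n=\lceil\log n/\log(1/q)\rceil,\qquad s_n=S_{M_n}(\rho).$$
By Lemma 2(b), $s_n\ge n^{-o(1)}$. For a switch of finite order, $s_n\ge c(\log n)^{-C}$.

*The weights retain signal.* The identity $f(y)=f(-1)+\int_{-1}^1\dot f(u)1(y>u)\,du$ shows that
$$|\mathbb P_n\{wN(X)\}|\le2L_1\tau_n\qquad(w\in\mathcal W,\ N\in\mathcal N).\tag{S9}$$
Choose $m\ge M_n$ with $|c_m(\rho)|=s_n$, which is possible because $c_m(\rho)\to0$. Let $p_X$ be the covariate density, and define
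$$w_i^*=\operatorname{sign}\{c_m(\rho)\}\,c_0H_{m,\alpha_1}(X_i)/p_X(X_i)\in[-1,1].$$
By Lemma 1(a), for $b\in\mathcal D$,
$$E\{w^*\rho(X'\alpha_1)\}=c_0\operatorname{vol}(\mathcal B)s_n,\qquad|E\{w^*1(X'b>u)\}|\le q^m\le1/n.$$
Half-spaces form a VC class and $w^*$ is bounded. The expected supremum of $|(\mathbb P_n-E)\{w^*1(X'b>u)\}|$ is therefore at most $Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Hence, with probability tending to one, $w^*\in\mathcal W$ and $\mathbb P_n\{w^*\rho(X'\alpha_1)\}\ge cs_n$.

For a Lipschitz regression function, bounded conditional variance and bounded covariates, the estimator of Step 1 has expected squared $L^2(P_X)$ error $O(n^{-2/(p+2)})$ (Györfi et al., 2002, Theorem 4.3). Thus $\mathbb P_n|\hat V-V|=O_p(n^{-1/(p+2)})$. By (S2) and (S9),
$$\sup_{w\in\mathcal W}\big|\mathbb P_n\{w\hat V(X)\}-\kappa\,\mathbb P_n\{w\rho(X'\alpha_1)\}\big|=o_p(s_n).$$
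Comparing $\hat w$ with $w^*$ gives, with probability tending to one,
$$cs_n\le\lambda_*:=\mathbb P_n\{\hat w\rho(X'\alpha_1)\}\le L.\tag{S10}$$

*Concentration on cells.* Condition on the pilot sample and on $X_1,\dots,X_n$. This fixes $\hat w$ and does not change the law of the times. Let $Q$ denote the law of $t_{i1}$ for intervals and the law of $(t_{i1},t_{i2})$ for rectangles. By (C2), $c_0v(A)\le Q(A)\le Lv(A)$.

By (S1) and (S9), the conditional mean of $\mathbb P_n\{\hat wR(A)\}$ is
$$\lambda_*\int_A\phi_1^\otimes\,dQ+O\{\tau_nQ(A)\}.$$
By (C3), the conditional $l$th absolute moment of $\hat w_iR_i(A)$ is at most $2\,l!\,L^lQ(A)$. There are $O(n^4)$ grid cells. Bernstein's probability inequality and a union bound therefore give, with probability tending to one,
$$\Big|\mathbb P_n\{\hat wR(A)\}-\lambda_*\int_A\phi_1^\otimes\,dQ\Big|\le C\tau_nv(A)^{1/2}\qquad(A\in\mathcal A_n).\tag{S11}$$

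The same argument bounds the deviation of the empirical frequency of every grid subcell of $A$ by $C\tau_nv(A)^{1/2}$. The bound extends to arbitrary subcells, since rounding endpoints changes probabilities by $O(1/n)$. For $\psi\in\mathcal F$, the integral representation used in (S9) writes $\psi^\otimes1_A$ as a signed mixture of indicators of subcells, with total mass at most $C$. Hence
$$\sup_{\psi\in\mathcal F}\Big|n^{-1}\sum_{i\le n}\psi_i(A)-\int_A\psi^\otimes\,dQ\Big|\le C\tau_nv(A)^{1/2}\qquad(A\in\mathcal A_n).\tag{S12}$$

*Conclusion.* On the events (S10)–(S12), the criterion in (4) is at most $C\tau_n$ at $(\lambda_*,\phi_1)$, and hence also at $(\hat\lambda,\hat\phi)$. Put $\psi=(\hat\lambda/\lambda_*)^{1/2}\hat\phi$ and $\zeta=\tau_n/s_n$, so that $\zeta\to0$. Then
$$\Big|\int_A(\psi^\otimes-\phi_1^\otimes)\,dQ\Big|\le C\zeta v(A)^{1/2}\qquad(A\in\mathcal A_n).\tag{S13}$$
Taking $A=[0,1]$ shows that $\hat\lambda/\lambda_*$ lies between two positive constants.

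We next verify (S5). If $v(A)\le4\tau_n^2$, it holds because its left side is bounded and $\zeta\ge\tau_n/L$. Otherwise each side of $A$ has length at least $4\log n/n$, so $A$ contains a cell $A'\in\mathcal A_n$ with $v(A')\ge v(A)/4$. If the minimum in (S5) is positive, the integrand in (S13) has constant sign on $A$, and (S13) for $A'$ gives (S5).

Since $\hat\phi=\psi/\|\psi\|_2$, Lemma 3 yields
$$d^2(\hat\phi,\phi_1)\le4d^2(\psi,\phi_1)\le C\Psi(ns_n^2/\log n,\delta)\le C\frac{\log n}{s_n^2}\Psi(n,\delta).$$
Take $\ell_n=Cs_n^{-2}\log n$. $\square$

### S6. Proof of Theorem 3

Let $\phi_0(t)=\sqrt3(2t-1)$. Let $\phi_2,\dots,\phi_K$ be the normalized Legendre polynomials on $[0,1]$ of degrees $2,\dots,K$. Fix a nonzero smooth function $b$, supported in $(0,1)$, that is orthogonal to all polynomials of degree at most $K$. Put
$$u_0=\delta\vee n^{-1/(2r+3)},\qquad h=(nu_0^2)^{-1/(2r+1)}\le u_0,\qquad M=\lfloor u_0/h\rfloor.$$
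For a small constant $\varepsilon>0$ and $\omega\in\{-1,1\}^M$, define
$$b_j(t)=\varepsilon h^rb\{(2t-1)/h-j+1\},\qquad\phi_\omega=(1-M\|b_1\|_2^2)^{1/2}\phi_0+\sum_{j=1}^M\omega_jb_j.$$

The $b_j$ have disjoint supports in $[1/2,(1+u_0)/2]$ and are orthogonal to the chosen polynomials. Thus $\phi_\omega,\phi_2,\dots,\phi_K$ are orthonormal. Legendre polynomials have simple zeros, and $\phi_\omega-\phi_0\in\mathcal H_r(C\varepsilon)$. Under the stated choice of $c_0$ and $L$, all these functions belong to $\mathcal F$, and (C3) holds.

Let $\omega$ and $\tilde\omega$ differ only in coordinate $j$. A subject's conditional covariance matrix is the same under both unless some visit lies in the support of $b_j$. This event has probability at most $Ch$. On it, all of the subject's visits are within $3u_0/2$ of $1/2$, where $|\phi_\omega|+|\phi_{\tilde\omega}|\le Cu_0$. The matrix entries therefore differ by at most $C\varepsilon u_0h^r$.

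Both matrices have eigenvalues in $[1,C]$, so the Gaussian Kullback–Leibler divergence is at most $C$ times their squared Frobenius distance. For the whole sample, the divergence is at most
$$Cn\varepsilon^2u_0^2h^{2r+1}=C\varepsilon^2.$$
For small $\varepsilon$, neighboring laws are therefore within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ makes at least $M/4$ errors in expectation for some $\omega$. It then makes at least $M/8$ errors with probability at least $1/8$.

For any two sign vectors, $d^2(\phi_\omega,\phi_{\tilde\omega})$ equals $4\|b_1\|_2^2$ times their Hamming distance. The corresponding covariances have squared distance at least $c\,d^2(\phi_\omega,\phi_{\tilde\omega})$, because unit vectors satisfy
$$\|\phi\otimes\phi-\psi\otimes\psi\|_2^2=2(1-\langle\phi,\psi\rangle^2)\ge d^2(\phi,\psi).$$
Round any estimator to the nearest member of the family. For either loss, the squared error is then at least
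$$cMh^{2r+1}\ge cu_0h^{2r}=c\Psi(n,\delta)$$
with probability at least $1/8$, for some $\omega$. $\square$

### S7. Proof of Theorem 4

Put $f=\kappa\rho_1$ and $\varepsilon=n^{-1/(p+3)}$. The statements below hold with probability tending to one. By (C1) and the risk bound for Step 1, $\|\hat V-V\|_{L^2(\mathcal B)}\le\varepsilon$. The decomposition (S2) is feasible in Step 4, so the fitted function is within $3\varepsilon$ of $V$. Lemma 1 gives
$$|c_m(f-\hat f)|\le C(\varepsilon+q^m)\quad(m\ge0),$$
$$\{1-(\alpha_1'\hat\alpha)^2\}|c_m(f)|\le C(\varepsilon+q^m)\quad(m\ge1).$$
The first inequality and Lemma 2(c) give $\|\hat f-f\|_\infty\le C\varepsilon^{\eta_0}$. In the second, use the degree $m$ chosen in Section S5. Since $\alpha_1'\hat\alpha>0$, this gives $\|\hat\alpha-\alpha_1\|^2\le C\varepsilon/s_n$.

By (S12) with $A=[0,1]$,
$$|\hat\kappa-\kappa|\le C\{\tau_n+d(\hat\phi,\phi_1)\}.\tag{S14}$$
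Theorem 2 and the inequality $\Psi(n,\delta)\le n^{-3/5}$ bound the right side by $n^{-1/4}$. The first assertion follows.

Because $\rho_1$ is Lipschitz, we also have $\sup_{x\in\mathcal B}|\hat\rho(x'\hat\alpha)-\rho_1(x'\alpha_1)|<1/\log n$. No subject with zero score variance is then selected. A wrongly omitted subject must satisfy $0<\rho_1(X_i'\alpha_1)\le2/\log n$, and the probability of this event tends to zero. $\square$

### S8. Proof of Theorem 5

*The estimator.* Put $\varepsilon_n=n^{-r/(2r+1)}$ and $f_k=\kappa_k\rho_k$, where $\kappa_k=E\phi_k(t_{i1})^2$. Then
$$V(x)=\sigma^2+\sum_kf_k(x'\alpha_k).$$
Let $\mathcal V$ be the class of all such sums with $\sigma^2\in[0,L]$, with $f_k\in\mathcal H_r(L^2)$ vanishing on $I_0$, and with indices as in (C6). By the entropy bound for Hölder classes (van der Vaart and Wellner, 1996, Theorem 2.7.1), $\mathcal V$ contains a uniform $\varepsilon_n$-net of log-cardinality at most $C\varepsilon_n^{-1/r}=Cn\varepsilon_n^2$.

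On the pilot sample, fit $Y_{i1}^2$ by least squares over this net, obtaining
$$\tilde V(x)=\hat\sigma^2+\sum_k\hat f_k(x'\hat\alpha_k).$$
For each $k$, run Steps 1–3 with $a=\hat\alpha_k$ to obtain $\hat\phi_k$, and define $\hat\kappa_k$ as in Step 4. Set
$$\hat G(s,t\mid x)=\sum_k\hat\kappa_k^{-1}\hat f_k(x'\hat\alpha_k)\hat\phi_k(s)\hat\phi_k(t).$$

For a member $V_1$ of the net, the excess squared loss of one subject has mean $\|V_1-V\|_{L^2(P_X)}^2$. By (C3), its $l$th absolute moment is at most $l!\,C^l$ times this mean for $l\ge2$. Bernstein's probability inequality and a union bound give $\|\tilde V-V\|_{L^2(P_X)}\le C\varepsilon_n$ with probability tending to one. We work on this event.

*The indices.* By (C1) and Lemma 1(a), for all $m\ge1$ and unit $e$,
$$\Big|\sum_kc_m(f_k)(e'\alpha_k)^m-\sum_kc_m(\hat f_k)(e'\hat\alpha_k)^m\Big|\le C\varepsilon_n.\tag{S15}$$
Fix $k$. By Lemma 2(b), there is $m\ge M_n$ such that $x=c_m(f_k)$ satisfies $|x|\ge n^{-o(1)}$. Jackson's theorem gives $|x|\le C/m$, so $m\le n^{o(1)}$.

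Taking $e=\alpha_k$ in (S15) shows that some $\hat\alpha_j$ lies within angle $\gamma$ of $\pm\alpha_k$. By the separation in (C6), this matches the true and fitted indices one to one. Relabel accordingly, and put $y=c_m(\hat f_k)$. When $e$ is within angle $\gamma$ of $\pm\alpha_k$, all other terms in (S15) are $O(1/n)$. Thus
$$|x(e'\alpha_k)^m-y(e'\hat\alpha_k)^m|\le C\varepsilon_n.\tag{S16}$$
Lemma 1(b) gives $|\alpha_k'\hat\alpha_k|\to1$. Both first coordinates are at least $c_0$, so the angle $\theta$ between the two vectors tends to zero. Lemma 1(b) then also gives $|x-y|\le C\varepsilon_n$.

Now choose $e$ at angle $\varphi=m^{-1/2}$ from $\alpha_k$ and at angle $\varphi+\theta$ from $\hat\alpha_k$. For large $n$, we have $\varphi\le\gamma$, $\cos^m\varphi\ge1/2$, and
$$0\le g:=\{\cos(\varphi+\theta)/\cos\varphi\}^m\le1-\sin\theta\tan\varphi.$$
By (S16), $|x|(1-g)\le|x-gy|+|x-y|\le C\varepsilon_n$. Therefore
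$$\theta\le Cm^{1/2}\varepsilon_n/|x|\le n^{o(1)}\varepsilon_n.$$

*The links.* Put $\Delta_k=\hat f_k-f_k$ and $D(x)=\hat\sigma^2-\sigma^2+\sum_k\Delta_k(x'\alpha_k)$. The index bound and Lipschitz continuity give $ED(U)^2\le n^{o(1)}\varepsilon_n^2$. The Funk–Hecke formula gives
$$E\{P_m(U'\alpha_j)P_l(U'\alpha_k)\}=1(m=l)P_m(\alpha_j'\alpha_k)/d_m.$$
By the separation of the indices, there is a fixed $m_0\ge1$ such that the matrix $\{P_m(\alpha_j'\alpha_k)\}_{j,k}$ has smallest eigenvalue at least $1/2$ for all $m\ge m_0$. Hence
$$\sum_k\sum_{m\ge m_0}d_mc_m(\Delta_k)^2\le2ED(U)^2.$$
Each $\Delta_k$ is thus within $n^{o(1)}\varepsilon_n$, in $L^2(\nu)$, of a polynomial of degree less than $m_0$. Since $\Delta_k=0$ on $I_0$, this polynomial obeys the same bound in $L^2(I_0,\nu)$. Equivalence of norms on polynomials of bounded degree gives $\|\Delta_k\|_\nu\le n^{o(1)}\varepsilon_n$.

*The covariance.* For large $n$, condition (C5) holds for component $k$ with $a=\hat\alpha_k$; the vector $\beta$ is immaterial because $\mu=0$. The direction $\hat\alpha_k$ depends only on the pilot sample, so the proof in Section S5 applies. It gives $d^2(\hat\phi_k,\phi_k)\le n^{o(1)}\Psi(n,\delta)$ with probability tending to one, and (S14) gives the same bound for $(\hat\kappa_k-\kappa_k)^2$.

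Finally, $\varepsilon_n^2\le\Psi(n,\delta)$ and $\kappa_k\ge c_0$. Summing the errors of the $K$ components gives $\|\hat G-G\|^2\le n^{o(1)}\Psi(n,\delta)$. $\square$
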